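# The Gale–Shapley Theorem Holds on Every Interference Graph, Within Eight Hops

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider stable spectrum sharing among $L$ cells that reuse $S$ channels subject to an interference graph. Existing guarantees for computing or learning a stable allocation on a general graph assume common utility: channels rank cells by the same rates by which cells rank channels. Without this assumption, a stable allocation can fail to exist with only four cells.

We prove that this failure can always be repaired at bounded range. For every interference graph and all preferences on both sides, there is an interference-free allocation in which each channel that a cell prefers to its own is used by a higher-priority cell at most eight hops away. The constant does not depend on $L$, $S$, the degrees or the geometry. On a complete graph, the statement is the Gale–Shapley theorem. We also characterize the graphs on which one hop always suffices, show that no bounded number of extra radios can replace the extra hops, and show that the allocation can be learned with logarithmic regret over restless Markov channels.

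**Index Terms**—Spectrum sharing, stable matching, interference graphs, channel reuse, Scarf's lemma, independent transversals, restless bandits.

## I. Introduction

Dense wireless networks depend on spatial reuse. The usual model is an interference graph, in which adjacent cells must use different channels and all other cells may share. Cells differ in the channels they want, and operators differ in the cells they wish to serve first. An allocation has to reconcile the two.

Gale and Shapley [1] proved that in a one-to-one market this is always possible, however much the two sides disagree. Leshem, Zehavi and Yaffe [2] brought stability to multichannel access, and Ben Ami and Cohen [3] extended it to interference graphs. In their definition, a cell may be denied a channel only if a neighbor of higher priority uses it. Didi and Cohen [4] studied how to learn this allocation when the channels are unknown restless Markov chains.

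The guarantees for general graphs in [3], [4] assume *common utility*, meaning that one rate matrix determines both sides' rankings. The stable allocation is then obtained by scanning the rates in decreasing order. This excludes the disagreement that the Gale–Shapley theorem was designed to handle. For example, a cell may rank channels by rate while each channel ranks cells by license tier, traffic class, or the interference caused to its primary user.

For such two-sided preferences, [3] showed that a stable allocation need not exist. It solved special graph structures and reported successful simulations on acyclic graphs. On a general graph, there has been no stable target for an algorithm to compute or learn.

An interference graph is usually obtained by thresholding a gain, and it is safe to declare a few more nearby cells to be in conflict. We ask how long such added edges must be to restore stability. One might expect the answer to grow with the network, since a single eviction can propagate arbitrarily far. We show that it is an absolute constant.

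### A. Main Results

**1) A Gale–Shapley theorem for every interference graph:** Every instance has an interference-free allocation in which each denied request is justified by a higher-priority user within eight hops (Theorem 1). The result extends to several radios per cell, channel-dependent graphs, and the SINR model in the plane. It also holds, with nine hops, when both sides of the market are arbitrary conflict graphs (Theorem 2). To our knowledge, no bound independent of the network size was known, even for planar lattices.

**2) The limits of exact stability:** One hop suffices for all preferences exactly on block graphs when $S\ge3$, and exactly on parity graphs when $S=2$ (Theorem 3). For block graphs, which include the acyclic graphs tested in [3], we give a polynomial-time algorithm. On general graphs, the usual remedy of raising capacities by a constant does not restore stability (Theorem 4).

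**3) Learning under arbitrary priorities:** Once a target exists, standard arguments give logarithmic regret over restless Markov channels (Theorem 5).

Two questions remain open. The best constant in Theorem 1 lies between two and eight. Our construction for general graphs is finite but centralized, and we do not prove that it runs in polynomial time.

### B. Other Related Work

Nguyen and Vohra [5] restore stability in markets with couples by slightly changing capacities, and Csáji [6] extends this approach to other markets. We keep the capacities and perturb the graph. Finding the outcome guaranteed in [5] is PPAD-hard [7].

A stable allocation is a kernel of a digraph on cell–channel pairs. The Chvátal–Lovász theorem [8] gives domination in two steps, but the steps may involve different channels, so it does not justify a denied request. The Sands–Sauer–Woodrow theorem [9] keeps the justification on one channel, with no bound on its distance. The existence statements in Theorem 3 belong to the theory of kernels in perfect graphs [10], [11], and our algorithm for block graphs follows the clique-cutset method of [12].

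The proof of Theorem 1 uses four known tools: Scarf's lemma [13], [14], Haxell's theorem on independent transversals [15], greedy filtering of a fractional solution [16], and an exchange in the style of Mendelsohn and Dulmage [17]. The step that makes them compatible is to let each constraint in Scarf's lemma rank a larger set than it constrains.

## II. Network Model and Problem Statement

### A. Network Model

There are $L$ cells and $S$ channels. The interference graph $G$ has the cells as its vertices, and $D_\ell$ denotes the degree of cell $\ell$. Each cell $\ell$ has a strict ranking $\succ_\ell$ of its *acceptable* channels, all of which it prefers to being idle. Each channel $s$ has a strict priority order $\succ_s$ on the cells. Together, these orders form a *profile*.

An *allocation* $P$ gives each cell an acceptable channel or leaves it idle, so that no two neighbors use the same channel.

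### B. Notation

Let $V$ be the set of acceptable pairs $(\ell,s)$, and let $V_\ell$ be the set of pairs of cell $\ell$. The *pair graph* $H$ on $V$ joins $(\ell,s)$ to $(q,s)$ whenever $\ell$ and $q$ are neighbors. A path in $H$ therefore stays on one channel. An allocation is an independent set of $H$ that meets each $V_\ell$ at most once.

Fix an injective function $\pi:V\to\mathbb R$ such that $\pi(q,s)>\pi(\ell,s)$ whenever $q\succ_s\ell$. We write $N(v)$ for the open neighborhood in $H$, $N[\cdot]$ for the closed neighborhood of a vertex or set, and $x(U)=\sum_{v\in U}x_v$.

For an edge $e=uv$ of $H$, define its *core* and its *zone* by
$$K_e=N[u]\cup N[v],\qquad Z_e=N[K_e].$$
Any two vertices of a core are at distance at most three.

### C. Stability Formulation

A pair $(\ell,s)$ is a *denied request* if $\ell$ prefers $s$ to $P(\ell)$.

**Definition 1.** An allocation $P$ is *$r$-stable* if, for every denied request $(\ell,s)$, some cell $q$ satisfies
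$$P(q)=s,\qquad q\succ_s\ell,\qquad \operatorname{dist}_G(\ell,q)\le r.$$
We say that $q$ *justifies* the denial.

The case $r=1$ is the stability notion of [3], [4], with idle cells allowed as in [3].

An $r$-stable allocation is exactly stable on a slightly larger graph. Join each denied cell to a cell that justifies the denial. These two cells do not share a channel, so the allocation remains interference-free and becomes $1$-stable. Every added edge spans at most $r$ hops of $G$.

### D. Objective

We seek one value of $r$ for which an $r$-stable allocation exists for all graphs, numbers of channels and profiles. We also ask which graphs allow $r=1$.

## III. The SHARE Algorithm

Deferred acceptance relies on rejections being final, and this is incompatible with a bounded radius. Suppose that the cells of a long path apply to one channel in order, with increasing priority. Each applicant is the best so far and must be accepted, which evicts its predecessor. In the end, the first rejection is justified only by the cell at the far end of the path.

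We therefore use a different construction, called Stable Hop-bounded Allocation by Rounding and Exchange (SHARE). It has three phases, each shown to be well defined in the Appendix.

### A. The Fractional Phase

Compute weights $x\ge0$ on $V$, with support $X$, such that
$$x(V_\ell)\le1\ \text{ for every cell }\ell,\qquad x(K_e)\le1\ \text{ for every edge }e, \tag{1}$$
and such that every pair $v\in V_\ell$ satisfies at least one of the following conditions.

* **(A)** $x(V_\ell)=1$, and $\ell$ weakly prefers every pair in $V_\ell\cap X$ to $v$.
* **(B)** For some edge $e$, we have $v\in Z_e$, $x(K_e)=1$, and $\pi(u)\ge\pi(v)$ for all $u\in Z_e\cap X$.

Call a cell *full* if $x(V_\ell)=1$, and call an edge *tight* if $x(K_e)=1$.

In (B), the unit of weight lies in the core, but the priority guarantee covers the whole zone. Hence a pair of $X$ that conflicts with a pair in the core also has enough priority to justify denying $v$.

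### B. The Rounding Phase

Choose an independent set $I\subseteq X$ consisting of exactly one pair from each full cell. This takes care of every pair satisfying (A). It may leave some zones without a user.

### C. The Exchange Phase

Define the *level* of a tight edge $e$ by
$$h(e)=\min\{\pi(u):u\in Z_e\cap X\}.$$

1. Scan the tight edges in nonincreasing order of level. Keep an edge if its core is disjoint from the cores of all edges kept so far. The kept edges are called *anchors*.
2. For each anchor $f$, choose a *representative* $d_f\in K_f\cap X$, so that different representatives belong to different cells.
3. While some anchor $f$ has $I\cap N[d_f]=\emptyset$, insert $d_f$ into $I$ and remove the pair previously held by the same cell, if there is one.

The output is the final set $I$.

### D. Illustrative Example

Let $G$ be the cycle $a,b,c,d$, and consider the following profile.

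| Cell | Acceptable channels | Channel | Priority |
|---|---|---|---|
| $a$ | $1\succ3$ | $1$ | $c\succ b\succ a$ |
| $b$ | $1$ | $2$ | $d\succ c$ |
| $c$ | $2\succ1$ | $3$ | $a\succ d$ |
| $d$ | $3\succ2$ | | |

Arrange the seven pairs cyclically as
$$(a,1),\ (b,1),\ (c,1),\ (c,2),\ (d,2),\ (d,3),\ (a,3).$$
In a $1$-stable allocation, each pair is assigned if and only if the next one is not. Since seven is odd, no such allocation exists.

The allocation $\{(a,3),(c,1),(d,2)\}$ is $2$-stable. It denies channel 1 to $a$ on account of $c$, although no neighbor of $a$ uses that channel. Such a guard distance is unavoidable here. If every denied channel also had to be used by a neighbor, any $r$-stable allocation of this instance would be $1$-stable.

## IV. Theoretical Analysis

All proofs are given in the Appendix.

### A. Existence on Every Graph

**Theorem 1.** *For every interference graph, number of channels and profile, SHARE returns an $8$-stable allocation. Moreover, there is an $8$-stable allocation in which every cell $\ell$ with at least $D_\ell+1$ acceptable channels receives one of its $D_\ell+1$ best.*

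The second statement preserves the rank guarantee of exact stability, on which the exploration rule of [4] is built. In particular, no cell need be idle when all channels are acceptable and $S>\max_\ell D_\ell$.

A cell with several radios may hold up to that many distinct channels. An acceptable channel that it does not hold is then a denied request if the cell has a spare radio or holds a worse channel.

**Corollary 1.**

*(i) An $8$-stable allocation exists for any numbers of radios. One also exists when each channel has its own interference graph, with distance measured in the graph of the requested channel.*

*(ii) Let the cells be links of length at most one in the plane. Let the power received at distance $d$ be $d^{-\alpha}$ with $\alpha>2$, and let the noise $N_0$ and SINR threshold $\beta$ satisfy $\beta N_0<1$. There is $R=R(\alpha,\beta,N_0)$ such that every profile has an allocation in which all transmissions succeed and every denial is justified by a transmitter within distance $8R$.*

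The requirement of one channel per cell is itself a conflict graph on $V$, namely a disjoint union of cliques. It too can be replaced by an arbitrary graph.

**Theorem 2.** *Let $H_1,H_2$ be graphs on a finite set $V$, and let $\pi_1,\pi_2:V\to\mathbb R$ be injective. There is a set $I$, independent in both graphs, such that every $v\notin I$ has some $u\in I$ and $i\in\{1,2\}$ with*
$$\pi_i(u)>\pi_i(v),\qquad \operatorname{dist}_{H_i}(u,v)\le9.$$

### B. Exact Stability

A *block graph* is a graph whose 2-connected components are cliques. A *parity graph* is a graph in which any two induced paths with the same endpoints have lengths of the same parity.

**Theorem 3.** *Fix $G$ and $S\ge2$. A $1$-stable allocation exists for every profile if and only if $G$ is a parity graph (when $S=2$) or a block graph (when $S\ge3$). On a block graph whose blocks are given, one can be found in $O(LS^2)$ time.*

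**Theorem 4.** *For every $k\ge1$, there is an instance with $O(k^24^k)$ cells that has no $1$-stable allocation, however the cells are given between $1$ and $k$ radios each.*

Thus, restoring stability by adding radios can require $\Omega(\log L)$ radios at a cell, whereas eight hops always suffice.

### C. Learning over Restless Channels

As in [4], let the rate of cell $\ell$ on channel $s$ be a finite, irreducible and aperiodic Markov chain $r_{\ell,s}(t)\in[0,1]$ with unknown stationary mean $\mu_{\ell,s}$. The chain evolves in every slot. A cell observes and earns the rate of the channel it accesses, unless a neighbor accesses the same channel.

Let $S\ge2$. Each cell ranks all channels by their means, and $\Delta>0$ is the unknown smallest gap between two means of one cell. The priorities are arbitrary. The cells know the priorities, the connected graph $G$, and a mixing bound $\tau\ge1$ such that
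$$\sum_{n\ge0}\bigl|\mathbb E[r_{\ell,s}(n)\mid r_{\ell,s}(0)=y]-\mu_{\ell,s}\bigr|\le\tau\quad\text{for all }\ell,s,y. \tag{2}$$
Messages travel one hop per slot.

Fix any rule $\Phi$ that maps each profile to an allocation from Theorem 1, and let $P^*$ be its value at the true profile. Put $F=\max\{S,\,1+\max_\ell D_\ell\}$.

**Theorem 5.** *There is a policy under which, for every $t\ge4$, the expected number of slots up to time $t$ in which $P^*$ is not played is at most*
$$\frac{1028\,F\tau^2}{\Delta^2}\log t+3LS\,(1+\log_2\log_2t). \tag{3}$$
*The regret of each cell relative to its mean rate under $P^*$ is at most (3) plus $\tau$.*

## V. Conclusion

Channel reuse breaks the Gale–Shapley theorem outside a narrow class of graphs, which we have identified exactly. We showed that the theorem is restored on every graph once a denial may be justified within eight hops. Stable spectrum sharing therefore has a well-defined and learnable target under arbitrary priorities. It remains to determine whether two hops suffice, and whether a constant radius can be achieved in polynomial time.

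## VI. Appendix

### A. Two Lemmas

We use Scarf's lemma [13] in the form stated in [14].

*Scarf's lemma.* Let $B$ be an $m\times n$ matrix, with $m<n$, whose first $m$ columns form the identity. Let $b\ge0$, and suppose that $\{z\ge0:Bz=b\}$ is bounded. Let $C$ be an $m\times n$ matrix with $c_{ii}\le c_{ik}\le c_{ij}$ whenever $i,j\le m<k$ and $i\ne j$. Then there is a set $J$ of $m$ columns such that:

* $Bz=b$ for some $z\ge0$ that vanishes outside $J$;
* for every column $k$, some row $i$ satisfies $c_{ik}\le c_{ij}$ for all $j\in J$.

**Lemma 1.** *Let $V$ be finite, and let $K_i\subseteq Z_i\subseteq V$ for $i=1,\dots,m$. Suppose that the sets $K_i$ cover $V$ and that each $Z_i$ is linearly ordered. There is $x\ge0$, with support $X$, such that $x(K_i)\le1$ for all $i$ and the following holds. For every $v\in V$, there is an $i$ such that $v\in Z_i$, $x(K_i)=1$, and every element of $Z_i\cap X$ ranks at least as high as $v$ in $Z_i$.*

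*Proof.* We may assume that $V$ is nonempty. Let $B$ consist of $m$ identity columns followed by one column for each $v\in V$, whose entry in row $i$ is $\mathbf 1\{v\in K_i\}$. Let $b$ be the all-ones vector. The feasible set is bounded because the $K_i$ cover $V$.

Put $c_{ii}=0$, and put $c_{ij}=|V|+2$ for the other identity columns $j$. For $v\in Z_i$, let $c_{iv}\in\{1,\dots,|Z_i|\}$ be the rank of $v$ in $Z_i$, counted from the bottom. For $v\notin Z_i$, put $c_{iv}=|V|+1$.

Take $J$ and $z$ from Scarf's lemma, and let $x$ be the restriction of $z$ to $V$. Then $x(K_i)\le1$ for all $i$, and $X\subseteq J$.

Fix $v$, and take a row $i$ with $c_{iv}\le c_{ij}$ for all $j\in J$. Since $c_{iv}>0=c_{ii}$, the identity column $i$ is not in $J$. Hence $x(K_i)=1$. In particular, there is some $u\in K_i\cap X$, so $c_{iv}\le c_{iu}\le|V|$ and therefore $v\in Z_i$. Finally, $c_{iv}\le c_{iu}$ for every $u\in Z_i\cap X$. ∎

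The next lemma is a weighted form of Haxell's theorem [15]. We include her argument for completeness.

**Lemma 2.** *Let $H$ be a graph with vertex weights $x\ge0$ such that $x(K_e)\le1$ for every edge $e$. Let $U_1,\dots,U_m$ be disjoint vertex sets with $x(U_j)\ge1$. Then some independent set consists of exactly one vertex from each $U_j$.*

*Proof.* Call an independent subset of $\bigcup_jU_j$ *partial* if it meets each $U_j$ at most once. Suppose that a largest partial set misses one of the sets, say $U_1$. Let $\mathcal T$ be the family of largest partial sets that miss $U_1$.

A *search* from $T\in\mathcal T$ produces vertices $w_1,w_2,\dots$ and sets $B_i=N(w_i)\cap T$ as follows. Suppose that $w_1,\dots,w_k$ have been chosen, where $k\ge0$, and that $B_1,\dots,B_k$ are nonempty and disjoint, with $n$ vertices in total. Let $W$ be the union of $U_1$ and the $n$ sets $U_j$ that contain these vertices. Then $x(W)\ge n+1$. The cores of the $n$ edges $w_ib$, with $b\in B_i$, have total weight at most $n$. We can therefore choose $w_{k+1}\in W$ outside all these cores.

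This vertex is distinct from, and nonadjacent to, each of $w_1,\dots,w_k$ and each vertex of $B_1\cup\dots\cup B_k$. Thus $w_{k+1}\notin T$, and $B_{k+1}$ is disjoint from the earlier sets. The search stops when $B_{k+1}$ is empty, which must happen because $T$ is finite.

Among all $T\in\mathcal T$ and all searches, choose one whose sequence $(|B_1|,\dots,|B_k|,0)$ is lexicographically smallest. If $w_{k+1}\in U_1$, then $T\cup\{w_{k+1}\}$ is a larger partial set, a contradiction.

Otherwise, $w_{k+1}$ lies in the same set $U_j$ as some $b\in B_i$. Then $T'=(T\setminus\{b\})\cup\{w_{k+1}\}$ belongs to $\mathcal T$. Since $w_{k+1}$ is not adjacent to $w_1,\dots,w_i$, a search from $T'$ can begin with these same vertices. It produces the sets $B_1,\dots,B_{i-1},B_i\setminus\{b\}$. Any completion of this search has a smaller sequence, again a contradiction. ∎

### B. Proof of Theorem 1

*The fractional phase.* Apply Lemma 1 with the following rows. For each cell $\ell$, take $K_i=Z_i=V_\ell$, ordered by $\succ_\ell$. For each edge $e$ of $H$, take $K_e\subseteq Z_e$, ordered by $\pi$. This gives (1), and every pair satisfies (A) or (B).

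*The rounding phase.* Apply Lemma 2 to the sets $V_\ell\cap X$ of the full cells.

*The anchors.* By the scanning rule, every tight edge $e$ has an anchor $f$, possibly $e$ itself, such that
$$K_e\cap K_f\ne\emptyset,\qquad h(f)\ge h(e). \tag{4}$$
The cores of any $k$ anchors are disjoint and have total weight $k$. Each cell has weight at most one, so the pairs of $X$ in these cores belong to at least $k$ cells. By Hall's theorem, representatives in distinct cells exist.

*The exchange loop.* Each step preserves the following properties:

* $I$ is an independent subset of $X$;
* $I$ meets each $V_\ell$ at most once;
* $I$ contains a pair of every full cell.

Indeed, the inserted pair has no neighbor in $I$, and a cell loses a pair only when it gains another. A representative is never removed, since that would require inserting a second representative of the same cell. The loop therefore terminates.

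At termination, each anchor $f$ has a pair $y_f\in I\cap N[d_f]$. Since $d_f\in K_f$, we have $y_f\in Z_f\cap X$. Hence
$$\pi(y_f)\ge h(f). \tag{5}$$

*Stability.* Let $v=(\ell,s)$ be a denied request. If (A) held, then $\ell$ would be full and would hold a pair that it weakly prefers to $v$. So (B) holds for some tight edge $e$. Take $f$ as in (4). By (B), (4) and (5),
$$\pi(v)\le h(e)\le h(f)\le\pi(y_f).$$
We have $v\ne y_f$, because $y_f\in I$ and $v\notin I$. Thus $\pi(v)<\pi(y_f)$.

Choose $w\in K_e\cap K_f$. Since $v\in N[K_e]$ and $w,d_f\in K_f$,
$$\operatorname{dist}_H(v,y_f)\le\operatorname{dist}_H(v,w)+\operatorname{dist}_H(w,d_f)+1\le4+3+1=8.$$
Paths in $H$ stay on one channel. Hence $y_f=(q,s)$ for a cell $q\succ_s\ell$ within eight hops of $\ell$.

*The rank guarantee.* Truncate the list of each cell $\ell$ to its first $D_\ell+1$ entries, and run SHARE. Then visit, one at a time, the idle cells whose truncated lists have $D_\ell+1$ entries. Give each a channel from its list that no neighbor uses. This creates no new denied request and removes no justifying user. Every request denied under the original lists lies in a truncated list, and is therefore justified. ∎

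### C. Proof of Corollary 1

(i) The proof of $8$-stability uses only the pair graph, so it applies to channel-dependent graphs. For several radios, replace each cell by mutually adjacent copies, one per radio. The copies have the cell's ranking, occupy consecutive positions in each priority order, and are adjacent to all copies of its neighbors. A denied request of the cell is a denied request of one of its copies. The justifying user is a copy of another cell, because the cell itself does not hold that channel.

(ii) Join two cells if their transmitters are within distance $R\ge2$, and apply Theorem 1. Transmitters on a common channel are then more than $R$ apart. By comparing areas of discs of radius $R/2$, at most $16k+8\le24k$ of them lie at a distance in $(kR,(k+1)R]$ from a given one, for $k\ge1$. Each of these is at least $kR/2$ from the given receiver. The interference is therefore at most
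$$24\,(2/R)^\alpha\sum_{k\ge1}k^{1-\alpha}.$$
Choose $R$ so that this is at most $1/\beta-N_0$. The signal power is at least one, so every transmission succeeds. ∎

### D. Proof of Theorem 2

Write $N_i$ for neighborhoods in $H_i$. For each $i\in\{1,2\}$ and all $u,v$ that are equal or adjacent in $H_i$, take a row with core $K=N_i[u]\cup N_i[v]$ and zone $N_i[K]$, ordered by $\pi_i$. Apply Lemma 1, and define tight rows and their levels as before.

On each side $i$, choose anchors in nonincreasing order of level, now requiring their cores to be both disjoint and nonadjacent in $H_i$. Apply Lemma 2 in the *other* graph to the sets $K\cap X$ of these anchors. This gives a set $T_i\subseteq X$ with one vertex in each anchor core of side $i$. The set $T_i$ is independent in both graphs.

Start with $I=T_1$. While some $d\in T_2$ has $I\cap N_2[d]=\emptyset$, insert $d$ and delete its $H_1$-neighbors. The set remains independent in both graphs. Elements of $T_2$ are never deleted, so the loop terminates, and each deleted element of $T_1$ keeps an $H_1$-neighbor in $I$. At the end, $T_i\subseteq N_i[I]$ for $i=1,2$.

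Consequently, $I$ meets the zone of every anchor, and $I\subseteq X$. For $v\notin I$, take the row supplied by Lemma 1. Its core meets or is adjacent to the core of an anchor on the same side whose level is at least as high. A vertex of $I$ in that anchor's zone outranks $v$, and lies at distance at most $1+3+1+3+1=9$. ∎

### E. Proof of Theorem 3

*Necessity.* Suppose that a cycle of length $k$ in $G$ can be cut into $m$ consecutive paths, where $2\le m\le S$, each path is induced in $G$, and $k+m$ is odd. Orient the cycle and define a profile as follows.

Channel $j$ ranks the cells of path $j$ above all others, with priority increasing along the path. A cell on the cycle ranks the channels of its one or two paths above all others. If it ends one path and starts the next, it prefers the channel of the path that it starts.

The $k+m$ pairs $(\ell,j)$ with $\ell$ on path $j$ form a cyclic sequence. Two consecutive pairs cannot both be assigned. If a pair is unassigned in a $1$-stable allocation, then its cell holds a better channel or a higher-priority neighbor holds its channel. Because the paths are induced, in either case the next pair is assigned. Assigned and unassigned pairs would thus alternate around an odd cycle, which is impossible.

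It remains to find such a cycle. A graph that is not a block graph contains an induced cycle of length at least four, or an induced $K_4$ minus an edge.

* Cut an even induced cycle into three paths.
* Cut an odd induced cycle into two paths with at least two edges each.
* In $K_4$ minus an edge, cut the four-cycle into two single edges and a two-edge path joining the nonadjacent vertices.

If $G$ is not a parity graph, take two induced paths with the same endpoints and different parities, of minimum total length. They share no internal vertex, since splitting both at such a vertex would give a shorter pair with different parities. They form the required cycle, with $m=2$.

*Block graphs.* Treat each component separately and use induction on the number of blocks. A single block is a clique, so the Gale–Shapley algorithm applies.

Otherwise, take a leaf block $B$ with cut vertex $v$. Compute a stable matching $P_1$ of the cells in $B$ to the channels, and let $s_1=P_1(v)$. Delete $s_1$ from the list of $v$ and compute a new stable matching $P_2$, with $s_2=P_2(v)$. Continue until $v$ is idle in some $P_{k+1}$, where $0\le k\le S$.

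Remove $B\setminus\{v\}$ from the graph, and give $v$ the list $s_1\succ\dots\succ s_k$. By induction, this instance has a $1$-stable allocation $P'$. If $P'(v)=s_j$, combine $P'$ with $P_j$. If $v$ is idle in $P'$, use $j=k+1$.

The two allocations agree at $v$. Their union is therefore interference-free, and it justifies every denial to a cell other than $v$. Suppose that $v$ is denied $s$ under its original ranking. If $s\in\{s_1,\dots,s_{j-1}\}$, then $P'$ justifies the denial. Otherwise, $s$ was still on the list of $v$ when $P_j$ was computed, so $P_j$ justifies it.

Each block needs at most $S+1$ runs, of cost $O(|B|S)$ each. The block sizes sum to at most $2L$, which gives the running time.

*Parity graphs with $S=2$.* The Cartesian product of a parity graph with $K_2$ is perfect [11]. Its subgraph induced on $V$ is thus perfect, and it joins exactly the pairs that cannot be assigned together. Orient each edge toward the pair preferred by the common cell or channel. Every clique lies within one cell or one channel, so no clique contains a directed cycle.

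By the Boros–Gurvich theorem [10], such an orientation of a perfect graph has an independent set into which every other vertex sends an arc. This set is a $1$-stable allocation. ∎

### F. Proof of Theorem 4

By Erdős [18], there is a tournament on $n=O(k^24^k)$ vertices in which, for every set of at most $2k-1$ vertices, some other vertex beats them all.

Take channels $1,\dots,n$ and cells $a_1,\dots,a_n,b_1,\dots,b_n$, and join every $a_j$ to every $b_i$. Cell $b_i$ accepts only channel $i$. Cell $a_j$ accepts the channels $i$ that beat $j$, followed by channel $j$ as its last choice. Channel $i$ ranks $a_i$ first and $b_i$ second.

Suppose that a $1$-stable allocation exists, and let $Y=\{i:a_i\text{ holds channel }i\}$. If $i\notin Y$, then $b_i$ must hold channel $i$, so no $a_j$ holds it. If $i\in Y$, then no neighbor of any $a_j$ holds channel $i$, so it cannot be denied to $a_j$.

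For $j\in Y$, cell $a_j$ holds its last choice. It must therefore also hold every $i\in Y$ that beats $j$, so there are at most $k-1$ such $i$. Averaging over $Y$ gives $(|Y|-1)/2\le k-1$, that is, $|Y|\le2k-1$.

Some $j\notin Y$ therefore beats every element of $Y$. Cell $a_j$ then holds no channel, although it has top priority on channel $j$. This contradicts stability. ∎

### G. Proof of Theorem 5

*The policy.* Fix labels $c_\ell\in\{0,\dots,F-1\}$ that differ between neighbors. Epoch $j\ge1$ lasts $T_j=2^{2^j}$ slots, and all cells restart at its beginning.

In slot $i$ of an epoch, an exploring cell accesses channel $1+((i+c_\ell)\bmod F)$ if that channel exists. Exploring neighbors never collide. After $n$ frames of $F$ slots, a cell has $n$ samples of each channel. It surrounds each empirical mean by an interval of radius
$$\rho_n=4\tau\sqrt{(\log T_j)/n}.$$
When its intervals are disjoint, the cell stops exploring and floods its ranking. Once it has received all rankings, it evaluates $\Phi$ and plays its part of the allocation until the epoch ends.

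*Concentration.* The samples $Y_1,Y_2,\dots$ of one pair are taken at fixed times, $F$ slots apart. They form a Markov chain with a kernel $Q$ and stationary mean $\mu$. Put
$$g(y)=\sum_{k\ge1}\bigl(\mathbb E[Y_k\mid Y_1=y]-\mu\bigr).$$
Then $|g|\le\tau$ by (2), and $g(y)-Qg(y)=y-\mu$. Hence
$$\sum_{i=1}^n(Y_i-\mu)=g(Y_1)-g(Y_{n+1})+\sum_{i=1}^n\bigl(g(Y_{i+1})-Qg(Y_i)\bigr).$$
The last sum is a martingale whose increments lie in conditional ranges of length $2\tau$. By the Azuma–Hoeffding inequality, its absolute value exceeds $2\tau\sqrt{n\log T_j}$ with probability at most $2T_j^{-2}$. The other two terms total at most $2\tau$ in absolute value. By a union bound, all intervals in the epoch contain their means, except with probability at most $2LS/T_j$.

*Counting slots.* On this event, all reported rankings are correct, and every cell has stopped once $4\rho_n<\Delta$. This takes at most $257\tau^2\Delta^{-2}\log T_j$ frames. Flooding takes at most $L$ further slots. The expected number of slots of the epoch in which $P^*$ is not played is therefore at most
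$$257F\tau^2\Delta^{-2}\log T_j+L+2LS.$$
At most $1+\log_2\log_2t$ epochs start by time $t$, and their values of $\log T_j$ sum to at most $4\log t$. This proves (3).

Compared with playing $P^*$ throughout, a cell loses at most one unit in each slot counted by (3). By (2), its expected total rate under $P^*$ differs from $t$ times its mean by at most $\tau$. ∎

## References

[1] D. Gale and L. S. Shapley, "College admissions and the stability of marriage," *Amer. Math. Monthly*, vol. 69, 1962.

[2] A. Leshem, E. Zehavi, and Y. Yaffe, "Multichannel opportunistic carrier sensing for stable channel access control in cognitive radio systems," *IEEE J. Sel. Areas Commun.*, vol. 30, 2012.

[3] D. Ben Ami and K. Cohen, "A stable polygamy approach to spectrum access with channel reuse," arXiv:2408.12402, 2024.

[4] L. L. Didi and K. Cohen, "Distributed learning in Markovian restless bandits over interference graphs for stable spectrum sharing," arXiv:2512.17161, 2025.

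[5] T. Nguyen and R. Vohra, "Near-feasible stable matchings with couples," *Amer. Econ. Rev.*, vol. 108, 2018.

[6] G. Csáji, "Near-feasible solutions to complex stable matching problems," arXiv:2502.02503, 2025.

[7] G. Csáji, "Finding integral stable matchings is PPAD-complete: Unimodular hypergraphs, network $b$-matchings, and kernels in perfect graphs," arXiv:2611.28976, 2026.

[8] V. Chvátal and L. Lovász, "Every directed graph has a semi-kernel," in *Hypergraph Seminar*, Lecture Notes in Math., vol. 411, 1974.

[9] B. Sands, N. Sauer, and R. Woodrow, "On monochromatic paths in edge-coloured digraphs," *J. Combin. Theory Ser. B*, vol. 33, 1982.

[10] E. Boros and V. Gurvich, "Perfect graphs are kernel solvable," *Discrete Math.*, vol. 159, 1996.

[11] K. Jansen, "A new characterization for parity graphs and a coloring problem with costs," in *Proc. LATIN*, 1998.

[12] A. Pass-Lanneau, A. Igarashi, and F. Meunier, "Perfect graphs with polynomially computable kernels," *Discrete Appl. Math.*, vol. 272, 2020.

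[13] H. E. Scarf, "The core of an $N$ person game," *Econometrica*, vol. 35, 1967.

[14] R. Aharoni and R. Holzman, "Fractional kernels in digraphs," *J. Combin. Theory Ser. B*, vol. 73, 1998.

[15] P. E. Haxell, "A condition for matchability in hypergraphs," *Graphs Combin.*, vol. 11, 1995; see also "On forming committees," *Amer. Math. Monthly*, vol. 118, 2011.

[16] J.-H. Lin and J. S. Vitter, "Approximation algorithms for geometric median problems," *Inform. Process. Lett.*, vol. 44, 1992.

[17] N. S. Mendelsohn and A. L. Dulmage, "Some generalizations of the problem of distinct representatives," *Canad. J. Math.*, vol. 10, 1958.

[18] P. Erdős, "On a problem in graph theory," *Math. Gazette*, vol. 47, 1963.
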